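\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\title{\uppercase{A criterion for solving split common fixed point problems without the adjoint operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard algorithms for split common fixed point problems evaluate both a linear operator $A$ and its adjoint. We determine when the adjoint can be omitted, for a closed left Bregman quasi-nonexpansive mapping and a firmly nonexpansive-like mapping on separable, $p$-uniformly convex and uniformly smooth Banach spaces. Suppose that $A$ lies in a known Borel or analytic class and can be evaluated to any prescribed positive tolerance. A strongly convergent adjoint-free algorithm for all consistent problems exists if and only if the class is a countable union of bounded, relatively closed sets on which $A\mapsto A^*$ is continuous for the strong operator topologies. If this holds, an inertial shrinking projection algorithm with finitely many restarts converges. If it fails, one fixed bounded convex set and one fixed half-space defeat every such algorithm, even if only weak convergence with probability $3/4$ is required. We also show that, when $A$ is unrestricted and the target space is infinite-dimensional, a known closed convex constraint permits deterministic adjoint-free strong convergence exactly when it is boundedly compact. This second obstruction already occurs for injective linear equations with exact evaluations.
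\end{abstract}

\noindent\textbf{MSC.} 47H09, 47J25, 65J22, 65Y20, 54H05.

\section{Introduction}

The split feasibility problem (SFP) of Censor and Elfving \cite{CE} asks for a point of a closed convex set $C$ that a bounded linear operator $A$ maps into a closed convex set $Q$. It is a common model for constrained inverse problems. Censor and Segal \cite{CS} replaced the two sets by the fixed point sets of mappings $T$ and $S$. This gives the split common fixed point problem (SCFPP): find $x^*$ with
\begin{equation}\label{scfpp}
x^*\in F(T)\quad\text{and}\quad Ax^*\in F(S).
\end{equation}

Much of the later work removes hypotheses from the algorithms. Sch\"opfer, Schuster and Louis \cite{SSL} passed from Hilbert to Banach spaces, and L\'opez et al.\ \cite{LMWX} removed the need to know $\|A\|$. In 2020, Zhou, Tan and Li \cite{ZTL} sought strong convergence without semi-compactness of the mappings. They combined the shrinking projection method \cite{TTK} with an inertial term, in the scheme
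\begin{equation}\label{ztl}
\left\{
\begin{aligned}
&w_n=J_1^{-1}(J_1x_n+\theta_nJ_1(x_n-x_{n-1})),\\
&z_n=J_1^{-1}(J_1w_n-\gamma_nA^*J_2(I-S)Aw_n),\\
&y_n=J_1^{-1}(\alpha_nJ_1z_n+(1-\alpha_n)J_1Tz_n),\\
&C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(z_n,u)\le\Delta_p(w_n,u)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}
\right.
\end{equation}
The notation is recalled in Section 2. The convergence argument in \cite{ZTL} uses the adjoint for one purpose: it pulls a half-space containing $F(S)$ back to a half-space containing the solutions. No compactness is needed because these half-spaces are certain to contain the solutions.

In applications, however, $A$ may be available only as a simulation or an experiment, and $A^*$ may be missing or inaccurate \cite{EH}. In finite dimensions one can do without it, for example by the random descent method of Lorenz, Schneppe and Tondji \cite{LST} for least squares. In infinite dimensions, Seidman \cite{Sei} showed that least-squares projection can diverge. Aspri, Korolev and Scherzer \cite{AKS} studied regularization from pairs $(w,Aw)$ under additional assumptions, and Boull\'e et al.\ \cite{BHOT} approximated a family of compact operators without querying their adjoints.

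Two general obstructions are also known. In constructive mathematics a Hilbert space operator has an adjoint exactly when the image of the unit ball is located \cite{Ric}. Ben-Artzi et al.\ \cite{SCI} proved that invertible infinite linear systems cannot be solved in one limit from their matrix entries. Neither result settles the question for \eqref{scfpp}. The first concerns approximation with error control, whereas a convergent algorithm needs no error bound. The second obstruction disappears once the products $Aw$ are available.

This paper asks when \emph{any} algorithm can converge to a solution of \eqref{scfpp} using only values of $A$. We work with the spaces and mappings of \cite{ZTL}, assume separability, and give two answers.
\begin{enumerate}[(1)]
\item Let $A$ range over a known analytic class and be evaluated with positive tolerances. A convergent algorithm for all consistent problems exists if and only if $A\mapsto A^*$ is piecewise continuous on the class (Theorem \ref{criterion}). For example, normal operators and banded matrices pass this test, while Toeplitz matrices, isometries and rank-one operators on $\ell_2$ fail it. A von Neumann algebra on a separable Hilbert space passes if and only if it is finite.
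\item Let $A$ be unrestricted, with infinite-dimensional target space, and let the solution be sought in a known closed convex set $D$. A deterministic strongly convergent algorithm exists if and only if $D$ is boundedly compact, even if evaluations are exact (Theorem \ref{compactness}). Bounded compactness of $D$ is the same as semi-compactness of the metric projection onto $D$. So the hypothesis that \eqref{ztl} was designed to avoid becomes necessary when the adjoint is withdrawn.
\end{enumerate}

The Cauchy argument for shrinking projections is taken from \cite{BCW,ZTL}. Piecewise continuity goes back to Jayne and Rogers \cite{JR}, and its relation to procedures that restart finitely often is known \cite{dB}. Diagonal arguments that wait for an algorithm and then alter the data are used in \cite{SCI}. The main new steps are Lemma \ref{hardset}, which builds one hard constraint set out of an arbitrary failure of piecewise continuity, and the construction in Theorem \ref{compactness}.

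\section{Preliminaries}

All spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $E$ be $p$-uniformly convex and uniformly smooth, where $p\ge2$ and $1/p+1/q=1$. Then $E$ is reflexive. The duality mapping $J$, which is the derivative of $\|\cdot\|^p/p$, is a norm-to-norm homeomorphism of $E$ onto $E^*$. The Bregman distance
\[
\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p
\]
is jointly continuous. For a nonempty closed convex set $C$, the Bregman projection $\Pi_Cx$ is the unique minimizer of $\Delta_p(x,\cdot)$ on $C$. There is $\tau>0$ such that (see \cite{SSL,ZTL})
\begin{gather}
\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle,\label{tau}\\
\Delta_p(\Pi_Cx,u)\le\Delta_p(x,u)-\Delta_p(x,\Pi_Cx),\qquad u\in C.\label{proj}
\end{gather}

\begin{definition}
A mapping $T:E\to E$ is
\begin{enumerate}[(I)]
\item \emph{closed} if its graph is norm closed;
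\item \emph{left Bregman quasi-nonexpansive} if $F(T)\ne\emptyset$ and $\Delta_p(Tx,u)\le\Delta_p(x,u)$ for all $x\in E$ and $u\in F(T)$;
\item \emph{firmly nonexpansive-like} if $\langle J(x-Tx)-J(y-Ty),Tx-Ty\rangle\ge0$ for all $x,y\in E$.
\end{enumerate}
\end{definition}

The mapping $\Pi_C$ satisfies (I) by continuity of $\Delta_p$, and (II) by \eqref{proj}. The metric projection $P_C$ satisfies (III). Both have fixed point set $C$. The next two lemmas are standard.

\begin{lemma}\label{cuts}
Let $T$ be left Bregman quasi-nonexpansive and let $S$ be firmly nonexpansive-like. Then $S$ is continuous, and
\[
F(T)=\bigcap_{w\in E}\{u:\Delta_p(Tw,u)\le\Delta_p(w,u)\},\qquad
F(S)=\bigcap_{y\in E}\{u:\langle J(y-Sy),u-Sy\rangle\le0\}.
\]
These inequalities are affine in $u$, so both sets are closed and convex.
\end{lemma}

\begin{proof}
The inclusions $\subseteq$ follow from the definitions. For the reverse inclusions take $w=u$ and $y=u$. With $r=y-Sy$ and $r'=y'-Sy'$, property (III) and \eqref{tau} give
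\[
\tau\|r-r'\|^p\le\langle Jr-Jr',y-y'\rangle\le\|y-y'\|\,(\|r\|^{p-1}+\|r'\|^{p-1}).
\]
As $y'\to y$, this shows first that $r'$ stays bounded and then that $r'\to r$.
\end{proof}

\begin{lemma}\label{distance}
In any Banach space, if $u_n\rightharpoonup0$, $\|u_n\|\ge\alpha$ and $W$ is a finite-dimensional subspace, then $\liminf_n\dist(u_n,W)\ge\alpha/2$.
\end{lemma}

\begin{proof}
Let $\ell$ be the lower limit. Pass to a subsequence along which the distances tend to $\ell$ and nearest points in $W$ converge to some $w$. Then $\|u_n-w\|\to\ell$, and $\|w\|\le\ell$ by weak lower semicontinuity. Hence $\alpha\le2\ell$.
\end{proof}

Let $E_1,E_2$ be separable Banach spaces. Write $\cL$ for the bounded linear operators from $E_1$ to $E_2$, and $\cL_r=\{A\in\cL:\|A\|\le r\}$. These sets always carry the \emph{strong operator topology}. Fix a dense sequence $\{e_j\}$ in the unit ball of $E_1$. The metric
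\[
\varrho(A,B)=\sum_{j\ge1}2^{-j}\|Ae_j-Be_j\|
\]
induces this topology on $\cL_r$ and makes it complete and separable. A class $\cA\subseteq\cL$ is called \emph{analytic} if every $\cA\cap\cL_r$ is analytic in $\cL_r$. All Borel classes are analytic.

\begin{definition}
The adjoint is \emph{continuous} on a set of operators if, for every $g\in E_2^*$, the map $A\mapsto A^*g$ is continuous from that set into $(E_1^*,\|\cdot\|)$. It is \emph{piecewise continuous} on $\cA$ if $\cA$ is a countable union of norm-bounded, relatively closed subsets on each of which the adjoint is continuous.
\end{definition}

By the pasting lemma, the subsets may be taken increasing. The map $A\mapsto A^*g$ is always continuous into the weak$^*$ topology.

\begin{lemma}[Solecki \cite{Sol}]\label{solecki}
Let $\mathcal I$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ subset of the space that cannot be so covered.
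\end{lemma}

\begin{definition}\label{model}
At step $n$, an \emph{adjoint-free algorithm} chooses a query $w_n\in E_1$ and a tolerance $\delta_n>0$. It receives an answer $\xi_n\in E_2$ and then outputs $x_n\in E_1$. Its choices are arbitrary functions of the answers received so far. They may depend in any way on $\cA$, $T$, $S$ and the constraint sets, but on $A$ only through the answers.

An \emph{answering rule} is a sequence of Borel maps $(w_n,\delta_n)\mapsto\xi_n$. It is \emph{admissible for $A$} if it always gives $\|\xi_n-Aw_n\|<\delta_n$. Convergence for $A$ is required under every admissible rule. With \emph{exact evaluations} it is required only under the rule $\xi_n=Aw_n$.

A \emph{randomized} algorithm also depends on a random parameter, in such a way that $w_n,\delta_n,x_n$ are random variables under every answering rule.
\end{definition}

Finitely many queries per step are covered by this definition, since outputs may be repeated.

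\section{Main Results}

The following conditions are in force throughout this section:
\begin{enumerate}[(1)]
\item $E_1$ and $E_2$ are separable, $p$-uniformly convex and uniformly smooth, with duality mappings $J_1$ and $J_2$;
\item $T:E_1\to E_1$ is closed and left Bregman quasi-nonexpansive;
\item $S:E_2\to E_2$ is firmly nonexpansive-like;
\item $D\subseteq E_1$ is a known closed convex set, $x_0\in D$, and
\[
\Gamma=\{x\in D\cap F(T):Ax\in F(S)\}.
\]
\end{enumerate}
Problem \eqref{scfpp} is the case $D=E_1$. Put $D_k=\{u\in D:\Delta_p(x_0,u)\le k\}$. This is a bounded closed convex set containing $x_0$. The algorithm uses the following hypothesis.

\begin{description}
\item[(H)] $\cA$ is an increasing union of norm-bounded, relatively closed sets $\cA_k$ with the following property. If $B_n\to B$ in $\cA_k$ and $g\in E_2^*$, then $\sup_{u\in D_k}|\langle g,(B_n-B)u\rangle|\to0$.
\end{description}

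\noindent{\bf Algorithm}\quad Let $\{\theta_n\}$ be a bounded real sequence. Start at level $k=1$ with $C_1=D_1$ and $x_1=x_0$. At step $n$, request vectors $\xi_{n,j}$ with $\|\xi_{n,j}-Ae_j\|<1/n$ for $j\le n$. Choose an operator $B_n$ in
\[
\cN_n=\{B\in\cA_k:\|Be_j-\xi_{n,j}\|<1/n\text{ for all }j\le n\},
\]
and compute
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&w_n=J_1^{-1}(J_1x_n+\theta_nJ_1(x_n-x_{n-1})),\\
&y_n=B_nw_n,\qquad g_n=J_2(y_n-Sy_n),\\
&\omega_n=\sup\{|\langle g_n,(B-B_n)u\rangle|:B\in\cN_n,\ u\in D_k\},\\
&C_{n+1}=\{u\in C_n:\Delta_p(Tw_n,u)\le\Delta_p(w_n,u),\ \langle g_n,B_nu-Sy_n\rangle\le\omega_n\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}
\right.
\end{equation}
If $\cN_n$ or $C_{n+1}$ is empty, \emph{restart} instead: increase $k$ by one, and put $C_{n+1}=D_k$ and $x_{n+1}=x_0$.

The model $B_n$ is chosen by the algorithm and is therefore known to it. The true operator enters only through the vectors $\xi_{n,j}$.

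\begin{lemma}\label{valid}
Assume {\rm(H)}, $A\in\cA$ and $\Gamma\ne\emptyset$. Then there are finitely many restarts. If $k$ is the last level, then $A\in\cA_k$, and $\Gamma\cap D_k\subseteq C_n$ throughout that level. Moreover, $B'_n\to A$ for every choice of $B'_n\in\cN_n$.
\end{lemma}

\begin{proof}
Consider a level $k$ with $A\in\cA_k$. Then $A\in\cN_n$ at every step of that level. For $u\in\Gamma\cap D_k$, Lemma \ref{cuts} gives $\Delta_p(Tw_n,u)\le\Delta_p(w_n,u)$ and
\[
\langle g_n,B_nu-Sy_n\rangle\le\langle g_n,(B_n-A)u\rangle\le\omega_n .
\]
So no point of $\Gamma\cap D_k$ is removed. For large $k$ we have both $A\in\cA_k$ and $\Gamma\cap D_k\neq\emptyset$, and such a level is never left.

At the last level $k$, all the sets $\cN_n$ are nonempty. Any sequence $B'_n\in\cN_n$ is bounded and satisfies $\|B'_ne_j-Ae_j\|<2/n$ for $j\le n$. Hence $B'_n\to A$. Since $\cA_k$ is closed in $\cA$, we get $A\in\cA_k$, and the first paragraph applies.
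\end{proof}

\begin{theorem}\label{convergence}
Assume {\rm(H)}, $A\in\cA$ and $\Gamma\ne\emptyset$. Then the sequence generated by Algorithm \eqref{alg} converges strongly to $\Pi_\Gamma x_0$.
\end{theorem}

\begin{proof}
We work at the last level $k$. For $m\ge n$ we have $x_m\in C_n$, so \eqref{tau} and \eqref{proj} give
\[
\tau\|x_n-x_m\|^p\le\Delta_p(x_0,x_m)-\Delta_p(x_0,x_n).
\]
Thus $\Delta_p(x_0,x_n)$ is nondecreasing. It is bounded by $k$, so $x_n\to z$ for some $z\in D_k$. Continuity of $J_1$ and $J_1^{-1}$ gives $w_n\to z$. From
\[
\Delta_p(Tw_n,x_{n+1})\le\Delta_p(w_n,x_{n+1})\to0
\]
we get $Tw_n\to z$. Since $T$ is closed, $Tz=z$.

By Lemmas \ref{valid} and \ref{cuts}, $y_n\to Az$ and $g_n\to g:=J_2(Az-SAz)$. There is a constant $M$ such that, for any $B'_n\in\cN_n$ and $u_n\in D_k$,
\[
|\langle g_n,(B'_n-B_n)u_n\rangle|\le M\|g_n-g\|+|\langle g,(B'_n-A)u_n\rangle|+|\langle g,(A-B_n)u_n\rangle|.
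\]
The right side tends to $0$ by (H), so $\omega_n\to0$. Letting $n\to\infty$ in $\langle g_n,B_nx_{n+1}-Sy_n\rangle\le\omega_n$ yields $\|Az-SAz\|^p\le0$. Therefore $z\in\Gamma$.

Let $z^*=\Pi_\Gamma x_0$. Then $\Delta_p(x_0,z^*)\le\Delta_p(x_0,z)\le k$, so $z^*\in\Gamma\cap D_k\subseteq C_n$. It follows that $\Delta_p(x_0,x_n)\le\Delta_p(x_0,z^*)$. Passing to the limit gives $z=z^*$.
\end{proof}

We turn to necessity. The first step reduces the failure of piecewise continuity to a single functional.

\begin{lemma}\label{selection}
Let $\cA$ be analytic, and suppose that the adjoint is not piecewise continuous on $\cA$. Then there are a nonempty closed set $K$ in some $\cL_r$, a functional $g\in E_2^*$, and sets $G,\cD\subseteq K\cap\cA$ such that
\begin{enumerate}[(a)]
\item $G$ is a dense $G_\delta$ subset of $K$, and $\cD$ is countable and dense in $K$;
\item the map $v:K\to(E_1^*,\|\cdot\|)$, $v(B)=B^*g$, is discontinuous at every point of $\cD$.
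\end{enumerate}
\end{lemma}

\begin{proof}
Piecewise continuity fails on $\cA\cap\cL_r$ for some integer $r$. Let $\mathcal I$ consist of the closed sets $F\subseteq\cL_r$ such that the adjoint is continuous on $F\cap\cA$. Call a set \emph{small} if countably many members of $\mathcal I$ cover it. By Lemma \ref{solecki}, some $G_\delta$ set $G_0\subseteq\cA\cap\cL_r$ is not small. Fix a countable base of $\cL_r$, and remove from $G_0$ every basic open set whose intersection with $G_0$ is small. The remainder $G$ is a nonempty $G_\delta$ set, and none of its nonempty relatively open subsets is small. Put $K=\overline G$.

Let a basic open set $U$ meet $K$. Choose an open set $U'$ that meets $K$ and has $\overline{U'}\subseteq U$. The set $K\cap\overline{U'}$ contains $G\cap U'\neq\emptyset$, so it is not in $\mathcal I$. Hence the adjoint, restricted to $K$, is discontinuous at some point of $K\cap\cA\cap U$. Choosing one such point for each $U$ gives $\cD$.

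For $A\in\cD$, consider those $g$ for which the map $B\mapsto B^*g$ on $K$ is continuous at $A$. They form a proper subspace of $E_2^*$, which is closed because $K$ is bounded. By Baire's theorem, some $g$ lies outside all of these countably many subspaces.
\end{proof}

Keep these objects. Write $G=\bigcap_{j\ge0}O_j$, where $K=O_0\supseteq O_1\supseteq\cdots$ are dense open subsets of $K$. Fix a map $\pi:\{1,2,\dots\}\to\{0,1,\dots\}$ that satisfies $\pi(j)<j$ and takes every value infinitely often. We call $j$ a \emph{child} of $\pi(j)$. Define signs by $\kappa_0=1$ and $\kappa_j=-\kappa_{\pi(j)}$, and put
\[
Q=\{y\in E_2:\langle g,y\rangle\le0\}.
\]

\begin{lemma}\label{hardset}
There are a nonempty bounded closed convex set $C\subseteq E_1$, a functional $\psi\in E_1^*$ and operators $A_j\in\cD\cap O_j$, $j\geq 0$, with the following properties, where $\Gamma(A)=C\cap A^{-1}(Q)$.
\begin{enumerate}[(a)]
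\item Every neighbourhood of $A_s$ contains $A_t$ for some child $t$ of $s$.
\item $\Gamma(A_j)\ne\emptyset$, and $\kappa_j\psi\ge1$ on $\Gamma(A_j)$.
\item If $j_{k+1}$ is a child of $j_k$ for every $k$ and $A_{j_k}\to A$, then $\Gamma(A)\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: correction vectors.} For $A\in\cD$, fix $\eta(A)>0$ such that $A$ lies in the closure of
\[
\{B\in K:\|v(B)-v(A)\|>3\eta(A)\}.
\]
This set is open in $K$, because $v$ is weakly continuous. For any $t$, it therefore contains a sequence $B_n\in\cD\cap O_t$ with $B_n\to A$. Let $W\subseteq E_1^*$ be a finite-dimensional subspace containing $v(A)$. Lemma \ref{distance}, applied to $v(B_n)-v(A)$, gives $\dist(v(B_n),W)>\eta(A)$ for large $n$. This distance is the norm of $v(B_n)$ on the common kernel of $W$. So for large $n$ there is $h_n\in E_1$ with
\begin{equation}\label{correction}
\langle w^*,h_n\rangle=0\quad(w^*\in W),\qquad\langle v(B_n),h_n\rangle=1,\qquad\|h_n\|\le1/\eta(A).
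\end{equation}

\emph{Step 2: induction.} We construct operators $A_j$, numbers $\varepsilon_j>0$ and points $u_j^+,u_j^-,c_j$. Write $v_j=v(A_j)$, $\eta_j=\eta(A_j)$ and
\[
f_j(x)=\langle v_j,x\rangle-\varepsilon_j(1-\kappa_j\psi(x)).
\]
For a constant $\rho$ fixed at stage $0$, the following will hold after stage $m$ for all $i,j\le m$:
\begin{gather}
\psi(u_j^\pm)=\pm1,\qquad\langle v_j,u_j^\pm\rangle=3\varepsilon_j,\qquad f_i(u_j^\pm)>0,\label{inv1}\\
\psi(c_j)=\kappa_j,\qquad\langle v_j,c_j\rangle=0,\qquad\|c_j\|<\rho,\qquad f_i(c_j)>0\ \text{ if }i\ne j,\label{inv2}\\
4\varepsilon_j\le2^{-j}\min\{1,\eta_j\},\label{inv3}\\
\|u_j^\pm-u_{\pi(j)}^\pm\|\le2^{-\pi(j)},\qquad\varrho(A_j,A_{\pi(j)})\le1/j\qquad\text{if }j\ge1.\label{inv4}
\end{gather}
Only the points $c_j$ will be altered at later stages.

By Lemma \ref{selection}(b), $E_1$ is infinite-dimensional and $v$ is not identically zero. By weak continuity there is $A_0\in\cD$ with $v_0\ne0$. Choose $\psi$ linearly independent of $v_0$, and choose $\varepsilon_0$ as in \eqref{inv3}. Solve the linear equations in \eqref{inv1} and \eqref{inv2} for $u_0^\pm$ and $c_0$. Then $f_0(u_0^\pm)\ge\varepsilon_0$. Put
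\[
\rho=3+\max\{\|u_0^+\|,\|u_0^-\|,\|c_0\|\}.
\]

Suppose that stage $m$ is complete, and let $t=m+1$ and $s=\pi(t)$. Apply Step 1 to $A_s$, with $W=\operatorname{span}\{\psi,v_0,\dots,v_m\}$. Call $u_j^\pm$ and $c_j$, $j\le m$, the \emph{old points}. At each of them, $\langle v(B_n),x\rangle\to\langle v_s,x\rangle$. This limit is $0$ at $c_s$ and $3\varepsilon_s$ at $u_s^\pm$. It is positive at every old point other than $c_s$, since $|\psi(x)|=1$ implies $\langle v_s,x\rangle\ge f_s(x)$.

We can therefore take $A_t=B_n$ and $h=h_n$, with $n$ so large that $\varrho(A_t,A_s)\le1/t$, that $v_t$ is positive at every old point other than $c_s$, and that
\[
\langle v_t,u_s^\pm\rangle<4\varepsilon_s,\qquad|\langle v_t,c_s\rangle|<\eta_s(\rho-\|c_s\|).
\]
By \eqref{correction}, adding a multiple of $h$ to a point changes none of $\psi,v_0,\dots,v_m,f_0,\dots,f_m$. Replace $c_s$ by $c_s+\lambda h$, with $\lambda$ slightly greater than $-\langle v_t,c_s\rangle$. We still have $\|c_s\|<\rho$, and $v_t$ is now positive at all old points.

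Choose $\varepsilon_t$ satisfying \eqref{inv3} and $3\varepsilon_t<\langle v_t,x\rangle$ for every old point $x$. Then $f_t>0$ at all old points. Define
\[
u_t^\pm=u_s^\pm+(3\varepsilon_t-\langle v_t,u_s^\pm\rangle)h,\qquad
c_t=u_s^{\kappa_t}-\langle v_t,u_s^{\kappa_t}\rangle h,
\]
where $u_s^{\pm1}$ means $u_s^\pm$. Each correction has norm at most $4\varepsilon_s/\eta_s\le2^{-s}$. Summing over the ancestors of $t$ shows that each new point is within distance $2$ of $u_0^+$ or $u_0^-$, so its norm is less than $\rho$. The new points inherit the inequalities $f_i>0$, $i\le m$, from $u_s^\pm$. Also $f_t(u_t^\pm)\ge\varepsilon_t$. Thus \eqref{inv1}--\eqref{inv4} hold after stage $m+1$.

\emph{Step 3: the set $C$.} Put
\[
C=\{x\in E_1:\|x\|\le\rho,\ f_i(x)\ge0\text{ for all }i\ge0\}.
\]
It contains every $u_j^\pm$. Property (a) follows from \eqref{inv4}.

For $m\ge j$, the set
\[
\{x:\|x\|\le\rho,\ \langle v_j,x\rangle\le0,\ f_i(x)\ge0\text{ for }i\le m\}
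\]
is weakly compact. It contains the point $c_j$ of stage $m$, since $f_j(c_j)=0$. These sets decrease to $\Gamma(A_j)$, which is therefore nonempty. Every $x\in\Gamma(A_j)$ satisfies
\[
0\ge\langle v_j,x\rangle\ge\varepsilon_j(1-\kappa_j\psi(x)).
\]
This proves (b).

In the situation of (c), the sequence $u_{j_k}^+$ is Cauchy by \eqref{inv4}. Its limit $u$ lies in $C$, and
\[
\langle g,Au\rangle=\lim_k\langle g,A_{j_k}u_{j_k}^+\rangle=\lim_k3\varepsilon_{j_k}=0.
\]
Hence $u\in\Gamma(A)$.
\end{proof}

\begin{theorem}\label{criterion}
Let $E_1,E_2$ satisfy condition {\rm(1)}, let $D=E_1$, and let $\cA\subseteq\cL$ be analytic. For algorithms with positive tolerances as in Definition \ref{model}, the following are equivalent.
\begin{enumerate}[(I)]
\item The adjoint is piecewise continuous on $\cA$.
\item Some deterministic adjoint-free algorithm converges strongly to $\Pi_\Gamma x_0$ for all $A\in\cA$ and all $T,S$ satisfying {\rm(2)} and {\rm(3)} with $\Gamma\ne\emptyset$.
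\item For each nonempty bounded closed convex set $C\subseteq E_1$ and each closed half-space $Q\subseteq E_2$, there is a randomized adjoint-free algorithm with the following property. For every $A\in\cA$ with $C\cap A^{-1}(Q)\ne\emptyset$, it converges weakly to a point of this set with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (I) implies (H), so Theorem \ref{convergence} gives (II). Taking $T=\Pi_C$ and $S=P_Q$ shows that (II) implies (III).

Suppose that (I) fails, and take $C,Q,\psi$ and $\{A_j\}$ from Lemma \ref{hardset}. Assume that an algorithm as in (III) exists for this pair $(C,Q)$. To \emph{repair} an answering rule for an operator $B$ means to replace each answer that violates $\|\xi_n-Bw_n\|<\delta_n$ by $Bw_n$. The repaired rule is admissible for $B$.

We choose indices $j_1=0,j_2,\dots$, each a child of the preceding one, times $0=n_0<n_1<\cdots$, and closed balls $U_1\supseteq U_2\supseteq\cdots$ of $K$. Put $U_0=K$. The operator $A_{j_k}$ will lie in the interior of $U_{k-1}$ relative to $K$. Let $\cR_k$ be the rule that answers $A_{j_i}w_n$ for $n_{i-1}<n\le n_i$ and $i<k$, and answers $A_{j_k}w_n$ for all $n>n_{k-1}$. We shall ensure that the events
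\[
\Omega_i=\Big\{\sup_{B\in U_i}\|(B-A_{j_i})w_n\|<\delta_n\ \text{ for }n_{i-1}<n\le n_i\Big\}
\]
satisfy $\Prob(\Omega_i)\ge1-2^{-i}/100$. The event $\Omega_i$ is the same under all rules $\cR_k$ with $k\ge i$.

Suppose that $j_k$ and all earlier objects have been chosen. On $\bigcap_{i<k}\Omega_i$, repairing $\cR_k$ for $A_{j_k}$ does not change the run. By (III) and Lemma \ref{hardset}(b), the run under $\cR_k$ satisfies $\lim_n\kappa_{j_k}\psi(x_n)\ge1$ with probability at least $0.74$. So there is $n_k>n_{k-1}$ with
\begin{equation}\label{oscillate}
\Prob\big(\kappa_{j_k}\psi(x_{n_k})>1/2\big)\ge0.73 .
\end{equation}
For each fixed $w$, the supremum of $\|(B-A_{j_k})w\|$ over a ball about $A_{j_k}$ tends to $0$ with the radius. Hence there is a closed ball $U_k\subseteq U_{k-1}\cap O_{j_k}$ about $A_{j_k}$, of positive radius at most $2^{-k}$, for which $\Omega_k$ has the required probability. By Lemma \ref{hardset}(a), there is a child $j_{k+1}$ of $j_k$ with $A_{j_{k+1}}$ in the interior of $U_k$. This completes the induction.

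The operators $A_{j_k}$ converge to some $A\in\bigcap_kU_k\subseteq G\subseteq\cA$, and $\Gamma(A)\ne\emptyset$ by Lemma \ref{hardset}(c). Let $\cR$ be the rule that agrees with $\cR_k$ up to time $n_k$, for every $k$. Under $\cR$, inequality \eqref{oscillate} holds for all $k$. On $\bigcap_k\Omega_k$, repairing $\cR$ for $A$ does not change the run. So under $\cR$ the sequence $\psi(x_n)$ converges with probability at least $0.74$.

For one of the signs $\kappa$, the limit of $\kappa\psi(x_n)$ then exists and is at most $0$ with probability at least $0.37$. Consequently
\[
\limsup_n\Prob(\kappa\psi(x_n)>1/2)\le0.63 .
\]
Since $\kappa_{j_k}=\kappa$ for every second $k$, this contradicts \eqref{oscillate}.
\end{proof}

We now drop all knowledge of $A$ and ask which constraints can take its place. A closed set is \emph{boundedly compact} if its bounded closed subsets are norm compact.

\begin{theorem}\label{compactness}
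Let conditions {\rm(1)} and {\rm(4)} hold, let $E_2$ be infinite-dimensional, and fix a unit vector $b\in E_2$. The following are equivalent.
\begin{enumerate}[(I)]
\item $D$ is boundedly compact.
\item Some deterministic adjoint-free algorithm converges strongly to $\Pi_\Gamma x_0$ for all $A\in\cL$ and all $T,S$ satisfying {\rm(2)} and {\rm(3)} with $\Gamma\ne\emptyset$.
\item Some deterministic adjoint-free algorithm with exact evaluations converges strongly to $A^{-1}b$ for every injective nuclear operator $A\in\cL$ with $b\in A(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A strongly convergent sequence of operators converges uniformly on compact sets. So (I) implies (H) with $\cA_k=\cL_k$, and Theorem \ref{convergence} gives (II). Taking $T=I$ and $S\equiv b$ gives (III).

Suppose that (I) fails, and fix any deterministic algorithm. We construct $A$ while answering its queries.

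\emph{Step 1: setting.} By reflexivity there are points $c\in D$ and $c+d_i\in D$ with $d_i\rightharpoonup0$ and $\inf_i\|d_i\|>0$. We may assume that $c\ne0$: otherwise replace $c$ by $d_1/2$ and each $d_i$ by $d_i/2$. Then
\begin{equation}\label{inD}
c+\sum_lt_ld_{i_l}\in D\qquad\text{whenever }t_l\ge0\text{ and }\sum_lt_l\le1 .
\end{equation}
Put $M=\sup_i\|d_i\|$. By Lemma \ref{distance}, there is $\eta>0$ such that $\liminf_i\dist(d_i,W)>\eta$ for every finite-dimensional subspace $W\subseteq E_1$. Fix a dense sequence $\{\chi_n\}$ in $E_1^*$, and a normalized basic sequence $\{z_j\}_{j\ge0}$ in $E_2$ with $z_0=b$.

Let $\beta_0=1$ and $\beta_j=0$ for $j\ge1$. For a sequence $\Phi=(\varphi_j)_{j\ge0}$ in $E_1^*$ with $\|\Phi\|:=\sum_j\|\varphi_j\|<\infty$, put
\[
A_\Phi x=\sum_j\varphi_j(x)z_j,\qquad\res_\Phi(x)=\sum_j|\varphi_j(x)-\beta_j| .
\]
The operator $A_\Phi$ is nuclear, and it is injective if the $\varphi_j$ span a dense subspace. If $\res_\Phi(x)=0$, then $A_\Phi x=b$. Also,
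\begin{equation}\label{reslip}
|\res_\Phi(x)-\res_{\Phi'}(x)|\le\|\Phi-\Phi'\|\,\|x\| .
\end{equation}

A \emph{position} is a triple $(V,\Phi,a)$ in which $V\subseteq E_1$ is a finite-dimensional subspace, only finitely many $\varphi_j$ are nonzero, $\res_\Phi(a)=0$, and the $\varphi_j$ with $j\ge1$ separate the points of $V$. We start with $V=\{0\}$, $a=c$, and a single nonzero functional $\varphi_0$ with $\varphi_0(c)=1$.

\emph{Step 2: three operations.} Each operation below produces a new position and leaves the restrictions of all $\varphi_j$ to the old $V$ unchanged. Its \emph{cost} is the norm of the change in $\Phi$. To \emph{insert} a functional means to put it at an index $j\ge1$ where $\varphi_j=0$.

\smallskip
$\mathrm{Move}(u,t)$, for $u\in E_1$ and $t>0$. Let $W\supseteq V$ be finite-dimensional; unless stated otherwise, $W=V$. For large $i$, the point $a'=u+td_i$ has distance greater than $t\eta$ from $W+\R u$. Choose $f\in E_1^*$ vanishing on $W$, with $f(a')=1$ and $\|f\|\le1/(t\eta)$. Replace $a$ by $a'$, and replace each $\varphi_j$ by
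\[
\varphi_j-(\varphi_j(a')-\beta_j)f .
\]
The cost is at most $\res_\Phi(a')/(t\eta)$, computed with the old $\Phi$. Since $d_i\rightharpoonup0$, we can make it at most $\res_\Phi(u)/(t\eta)$ plus an arbitrarily small excess. In particular, the cost is arbitrarily small if $u=a$.

\smallskip
$\mathrm{Answer}(w,t)$. Apply $\mathrm{Move}(a,t)$ with $W=V+\R w$, so that the new $a$ lies outside $V+\R w$. If $w\notin V$, it follows that $w\notin V+\R a$. In that case insert a functional that vanishes on $V+\R a$ but not at $w$. Replace $V$ by $V+\R w$, and return $A_\Phi w$ to the algorithm. The cost can be made arbitrarily small.

\smallskip
$\mathrm{Include}(\chi)$, for $\chi\in E_1^*$. The $\varphi_j$ with $j\ge0$ separate the points of $V+\R a$. So some linear combination of them agrees with $\chi$ on that subspace. Insert a positive multiple of the difference between $\chi$ and this combination. The cost can be made arbitrarily small. Afterwards $\chi=\sum_j\lambda_j\varphi_j$ is a finite combination, and we record its coefficients $\lambda_j$.

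\smallskip
\emph{Step 3: phases.} Put $t_n=2^{-n}\min\{1/4,\eta/(8M)\}$. Let $u_k$ be the point $a$ at the start of phase $k$, so that $u_1=c$. Phase $k$ has four parts.
\begin{enumerate}[(i)]
\item Apply $\mathrm{Include}(\chi_k)$.
\item Apply $\mathrm{Move}(u_k,1/2)$.
\item For the successive steps $n$ of the algorithm, apply $\mathrm{Answer}(w_n,t_n)$ and then $\mathrm{Include}(\chi_n)$. Stop after the first of these steps at which $\|x_n-u_k\|>\eta/4$.
\item Apply $\mathrm{Move}(u_k,2^{-k-2})$. The new point is $u_{k+1}$.
\end{enumerate}
Part (iii) may last forever. By \eqref{inD}, the point $a$ always lies in $D$.

Number the operations listed in (i)--(iv) consecutively through all phases by $l=1,2,\dots$. Let $\Lambda_l$ be the maximum of $1$ and the absolute values of all coefficients recorded before operation $l$. Put
\[
L_k=1+2^{k+2}\|u_k\|/\eta .
\]
In parts (i)--(iii) of phase $k$, make the cost of operation $l$ at most $2^{-l}/(L_k\Lambda_l)$. In part (iv), make the excess at most $2^{-l}/\Lambda_l$.

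After part (i) we have $\res_\Phi(u_k)=0$. By \eqref{reslip}, the cost of part (iv) is therefore at most its excess plus $L_k-1$ times the total cost of parts (ii) and (iii). Hence the total cost of parts (ii)--(iv) is at most $\sum2^{-l}/\Lambda_l$, summed over their operations.

The total cost of the construction is thus at most $1$, and $\Phi$ converges to some $\Phi^\infty=(\varphi_j^\infty)$. Put $A=A_{\Phi^\infty}$. Values on $V$ are never changed, so every answer given was exactly $Aw_n$.

\emph{Step 4: $A$ is injective.} Suppose that operation $l$ is $\mathrm{Include}(\chi)$, and that it occurs either in some part (i) or in a phase that never ends. The total cost after it is at most $2^{-l}/\Lambda_{l+1}$. Hence
\[
\Big\|\chi-\sum_j\lambda_j\varphi_j^\infty\Big\|\le2^{-l}.
\]
Whether there are finitely or infinitely many phases, this applies to $\chi_n$ for all large $n$, with $l\to\infty$. Every tail of $\{\chi_n\}$ is dense. So the $\varphi_j^\infty$ span a dense subspace, and $A$ is injective.

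\emph{Step 5: the algorithm fails.} Suppose first that phase $k$ never ends. Then the points $a$ converge to some $a_\infty\in D$ with $Aa_\infty=b$, and
\[
\|a_\infty-u_k\|\ge\eta/2-M\sum_nt_n\ge3\eta/8 .
\]
But $\|x_n-u_k\|\le\eta/4$ for all large $n$.

Suppose instead that every phase ends. Then $u_k\to u_\infty\in D$ and $Au_\infty=b$. At the last step $n_k$ of phase $k$ we have $\|x_{n_k}-u_k\|>\eta/4$.

In both cases $b\in A(D)$ and $x_n\not\to A^{-1}b$. So (III) fails.
\end{proof}

\begin{remark}
The sets $C$ and $Q$ in the proof of Theorem \ref{criterion} depend only on $\cA$, and the algorithm may know them completely. In Theorem \ref{compactness}, the norms of the constructed operator and of the solution are bounded independently of the algorithm, so supplying these bounds does not help.
\end{remark}

\begin{remark}
These results concern the information needed for convergence of the iterates. No rate or arithmetic cost is claimed for Algorithm \eqref{alg}, which must select from $\cN_n$ and take a supremum over it. The negative statements do not prevent an algorithm from producing small residuals. Theorem \ref{criterion} is not asserted for exact evaluations, and Theorem \ref{compactness} is not asserted for randomized algorithms.
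\end{remark}

For Hilbert spaces and $D=E_1$, Theorem \ref{compactness} gives the following statement.

\begin{corollary}
Let $b\in\ell_2$ be a unit vector. For every deterministic algorithm that uses only exact products $Aw$, there is an injective trace-class operator $A$ on $\ell_2$, with $b$ in its range, such that the outputs do not converge strongly to $A^{-1}b$.
\end{corollary}

With the adjoint, Landweber's iteration converges strongly for all these equations. Without it, no deterministic choice of subspaces or regularization parameters based on the computed products removes the nonconvergence observed by Seidman \cite{Sei}.

\section{Applications}

In this section and the next, an analytic class is called \emph{solvable without the adjoint} if it satisfies the equivalent statements of Theorem \ref{criterion}. The spaces satisfy condition (1), and evaluations have positive tolerances.

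\subsection{Split variational inclusion problems}

Let $M_1$ and $M_2$ be maximal monotone operators on separable Hilbert spaces $H_1$ and $H_2$. The split variational inclusion problem asks for $x$ with $0\in M_1x$ and $0\in M_2(Ax)$.

\begin{theorem}
Let $\cA$ be an analytic class of operators from $H_1$ to $H_2$. Some deterministic adjoint-free algorithm converges strongly to a solution of every consistent split variational inclusion problem with $A\in\cA$ if and only if the adjoint is piecewise continuous on $\cA$.
\end{theorem}

\begin{proof}
The resolvents $T=(I+M_1)^{-1}$ and $S=(I+M_2)^{-1}$ are firmly nonexpansive, and their fixed points are the zeros of $M_1$ and $M_2$. So Theorem \ref{criterion}(II) gives sufficiency. Taking $M_1$ and $M_2$ to be the normal cones of $C$ and $Q$ yields Theorem \ref{criterion}(III), and hence necessity.
\end{proof}

\subsection{Operators with linear structure or symmetry}

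\begin{theorem}\label{subspace}
Let $\mathcal V\subseteq\cL$ be a strongly closed linear subspace, with unit ball $\mathcal V_1$. Each of $\mathcal V$ and $\mathcal V_1$ is solvable without the adjoint if and only if the adjoint is continuous on $\mathcal V_1$.
\end{theorem}

\begin{proof}
Sufficiency follows from $\mathcal V=\bigcup_kk\mathcal V_1$. Conversely, suppose that the adjoint is piecewise continuous on $\mathcal V_1$. By Baire's theorem it is continuous on a nonempty relatively open set $U\subseteq\mathcal V_1$. Choose $B\in U$ with $\|B\|<1$, and put $t=(1-\|B\|)/2$. If $A_n\to A$ in $\mathcal V_1$, then the operators $B+t(A_n-A)$ lie in $\mathcal V_1$ and tend to $B$. They eventually lie in $U$, so $(A_n-A)^*g\to0$ for every $g$.
\end{proof}

Sakai proved that a von Neumann algebra is finite if and only if its adjoint operation is strongly continuous on bounded sets \cite[Section 2.5]{Sak}. Regarding a complex Hilbert space as a real one, we obtain the following corollary.

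\begin{corollary}
A von Neumann algebra on a separable Hilbert space is solvable without the adjoint if and only if it is finite.
\end{corollary}

For instance, it is enough to know that an operator on $L_2(\R^d;\mathbb C)$ commutes with translations, since such operators form an abelian algebra. It is not enough to know that an operator on $L_2(\R^2;\mathbb C)$ commutes with rotations. That algebra contains all bounded operators on the radial functions as a direct summand, so it is not finite.

\subsection{Unmatched adjoints and random operators}

The first part of the next theorem shows that an approximate adjoint $A_0^*$ of any fixed accuracy does not suffice in general. The second part shows that a known probability distribution does suffice, almost surely.

\begin{theorem}
\begin{enumerate}[(I)]
\item Let $E_1$ be infinite-dimensional, let $A_0\in\cL$ and $\delta>0$, and let $y\in E_2$ be a unit vector. Then the class $\{A_0+\varphi(\cdot)y:\varphi\in E_1^*,\ \|\varphi\|\le\delta\}$ is not solvable without the adjoint.
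\item For every Borel probability measure $\mu$ on $\cL_r$, some $\sigma$-compact class of full $\mu$-measure is solvable without the adjoint.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Translation and dilation preserve piecewise continuity, so we may take $A_0=0$ and $\delta=1$. The class is then the unit ball of a strongly closed subspace. If $\varphi_n\rightharpoonup0$ and $\|\varphi_n\|=1$, then $\varphi_n(\cdot)y\to0$ strongly, but the adjoints do not. Apply Theorem \ref{subspace}.

(II) Let $\{g_i\}$ be dense in $E_2^*$. Each map $A\mapsto A^*g_i$ is weakly continuous into the separable space $E_1^*$, so it is Borel for the norm. By Lusin's theorem there are compact sets $K_m$ with $\mu(K_m)\ge1-1/m$ on which all these maps are continuous. Since $K_m$ is bounded, the adjoint is continuous on $K_m$. Take $\bigcup_mK_m$.
\end{proof}

\section{Examples}

We finish by checking the criterion for some familiar classes. Here $E_1=E_2=\ell_2$, with standard basis $\{\mathbf e_j\}$.

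\begin{example}
The normal operators are solvable without the adjoint. If $A_n\to A$ and all these operators are normal, then
\[
\|A_n^*g-A^*g\|^2=\|A_ng\|^2-2\langle g,A_nA^*g\rangle+\|A^*g\|^2\to0 .
\]
Here the error in approximating the adjoint can be read off from values of $A$:
\[
\Big\|A^*g-\sum_{j\le n}\langle g,A\mathbf e_j\rangle\mathbf e_j\Big\|^2=\|Ag\|^2-\sum_{j\le n}\langle g,A\mathbf e_j\rangle^2 .
\]
\end{example}

\begin{example}
The banded matrices of unknown bandwidth are solvable without the adjoint. Let $\cA_k$ be the closed set of matrices with norm and bandwidth at most $k$. On $\cA_k$, each row $A^*\mathbf e_j$ stays in a fixed finite-dimensional space, so the adjoint is continuous. The same argument applies to bounded lower triangular matrices.

The adjoint is not continuous on the set of all banded contractions. Indeed, the powers of the backward shift tend to $0$ strongly, while their adjoints are isometries. So ``piecewise'' cannot be omitted from Theorem \ref{criterion}. The same powers and Theorem \ref{subspace} show that neither the Toeplitz matrices nor the upper triangular matrices are solvable without the adjoint.
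\end{example}

\begin{example}
The linear isometries are not solvable without the adjoint, although they are perfectly conditioned. They form a closed subset of $\cL_1$. On any finite-dimensional subspace, a given isometry agrees with a surjective isometry and also with a nonsurjective one. So both kinds are dense in the class.

If surjective isometries $U_n$ tend to a nonsurjective isometry $V$, and $g\ne0$ is orthogonal to the range of $V$, then $\|U_n^*g\|=\|g\|$ and $V^*g=0$. The adjoint thus has a dense set of discontinuities. By Baire's theorem it is not piecewise continuous.
\end{example}

\end{document}
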